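\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\outw}{\operatorname{out}}
\newcommand{\inw}{\operatorname{in}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\LOCAL}{$\mathcal{LOCAL}$}

\begin{document}
\title{MIS in $O(\sqrt{\log n})$ LOCAL Rounds on Graphs of Bounded\\ Littlestone Dimension and Neighborhood Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized distributed algorithm can compute a maximal independent set (MIS) of an $n$-node graph of bounded arboricity in $O(\sqrt{\log n})$ rounds, whereas general graphs were recently shown to require $\Omega(\log n/\log\log n)$ rounds. We extend the faster bound to a large family of dense graphs. Suppose that the closed neighborhoods of a graph have Littlestone dimension at most $d$, and that they cut out at most $\lambda|A|$ different subsets of every nonempty node set $A$. Given $n$, $d\ge2$ and $\lambda$, our algorithm computes an MIS in $d^{O(d)}(\sqrt{\log n}+\log\lambda)$ rounds of the \LOCAL\ model, with high probability.

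This gives $O(\sqrt{\log n})$ rounds on all graphs defined by a fixed first-order formula over planar graphs, or over any fixed class of bounded expansion. In particular, for every fixed $k\ge2$, computing a distance-$k$ MIS of a given node set has randomized complexity $\Theta(\sqrt{\log n})$ on trees and on planar graphs.

We also show that neither parameter can be removed from the bound. MIS requires $\Omega(\log n/\log\log n)$ rounds on graphs with polylogarithmic $\lambda$, and also on graphs with $d\le9$. The same argument gives this lower bound for chordal graphs.
\end{abstract}

\section{Introduction}

A \emph{maximal independent set} (MIS) of a graph is a set of pairwise non-adjacent nodes to which no further node can be added. We study this problem in the \LOCAL\ model. The $n$ nodes have distinct identifiers from $\{1,\dots,n^3\}$ and private random bits, and they exchange messages of unrestricted size in synchronous rounds. The algorithms of Luby \cite{Luby} and of Alon, Babai and Itai \cite{ABI} finish in $O(\log n)$ rounds with high probability (whp), that is, with probability $1-n^{-c}$ for any desired constant $c$. Khoury and Schild \cite{KS26} recently proved that $\Omega(\log n/\log\log n)$ rounds are necessary, so a substantially faster algorithm has to use the structure of its input.

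Growth-bounded graphs admit an $O(\log^*n)$-round algorithm \cite{SW}. Lenzen and Wattenhofer \cite{LW} showed that $O(\sqrt{\log n}\log\log n)$ rounds suffice on trees, and asked about bounded arboricity. Barenboim et al.~\cite{BEPS} improved the bound for trees and gave a degree reduction for graphs of arboricity $\alpha$. Pemmaraju and Riaz \cite{PR} used read-$k$ inequalities \cite{GLSS} to carry the analysis for trees over to these graphs, with a bound of $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$ rounds. Ghaffari \cite{Gha} obtained $O(\log\alpha+\sqrt{\log n})$ rounds. On trees, MIS can be solved slightly faster than this \cite{KS25a}, while maximal matching needs $\Omega(\sqrt{\log n})$ rounds \cite{KS25b}.

These results raise the question of whether the $\sqrt{\log n}$ bound is tied to sparsity. The question matters even in sparse networks, because symmetry often has to be broken in a conflict graph derived from the network. The standard example is the power graph $G^k$, in which nodes at distance at most $k$ conflict \cite{MPU}. To our knowledge, no $O(\log^{1-\varepsilon}n)$-round MIS algorithm was known for powers of planar graphs of unbounded degree.

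The obstacle is easy to describe. In a sparse graph, most nodes of high degree have many neighbors of low degree, and one of these neighbors soon joins the MIS. But if all internal nodes of a tree have degree $\Delta$, then its square has minimum degree $\Delta$ and arboricity at least $\Delta/2$. There are no nodes of low degree to start from.

What such a graph does have is large groups of nodes with similar neighborhoods. We replace each group by its majority neighborhood, which we call a \emph{profile}. We then replace groups of similar profiles by their majority, and so on. One graph parameter bounds the number of levels in this hierarchy. A second lets us represent the profiles of a level by random nodes whose conflicts form, essentially, a graph of low degree. One MIS computation on that graph disposes of the entire level.

\subsection{Littlestone Dimension and Neighborhood Complexity}

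Let $G=(V,E)$, and write $N[v]$ for the closed neighborhood of $v$. Logarithms are to base 2. We say that $G$ has \emph{neighborhood complexity at most $\lambda$} if
\[
|\{N[v]\cap A: v\in V\}|\le\lambda|A|\qquad\text{for every nonempty }A\subseteq V.
\]
Using open neighborhoods instead changes $\lambda$ by at most 1.

Let $\cF$ be a family of subsets of $V$. A \emph{decision tree of depth $k$} for $\cF$ is a complete binary tree of depth $k$ with an element of $V$ at each branching point and a member of $\cF$ at each leaf. The set at a leaf must contain the elements at which the path to it turns left, and omit those at which it turns right. The \emph{Littlestone dimension} $\Ldim(\cF)$ is the largest such $k$, and $\Ldim(\emptyset)=-1$. If a nonempty family is split according to whether its members contain an element $w$, then at least one part has smaller dimension than the whole. The Littlestone dimension of $G$ is that of $\{N[v]:v\in V\}$. It is at most $\log n$.

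A \emph{ladder} of length $k$ consists of nodes $a_1,\dots,a_k,b_1,\dots,b_k$ with $a_i\in N[b_j]$ if and only if $i\le j$. A class of graphs has bounded Littlestone dimension exactly when its ladders have bounded length \cite[Section 6.7]{Hodges}. Neither parameter increases on passing to an induced subgraph.

Our main examples come from classes of \emph{bounded expansion}. In such a class, for each $r$, the minors obtained by contracting disjoint subgraphs of radius at most $r$ have bounded average degree. Planar graphs and all classes that exclude a fixed minor have bounded expansion.

\begin{theorem}[Theorems 1 and 4(2), \cite{PST}]\label{thm:pst}
Let $\cC$ have bounded expansion and let $\psi(x,y)$ be a first-order formula. There is a constant $c$ such that for every $G\in\cC$, the relation defined by $\psi$ has no ladder of length $c$, and for every nonempty $A\subseteq V(G)$ there are at most $c|A|$ sets of the form $\{a\in A:G\models\psi(v,a)\}$.
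\end{theorem}

Our only algorithmic subroutine is the following; see also the treatment of shattering in \cite{GHMN}.

\begin{theorem}[\cite{Gha,RG}]\label{thm:lowdeg}
On a graph with at most $n'$ nodes and maximum degree at most $\Delta$, an MIS can be computed in $O(\log\Delta)+\mathrm{poly}(\log\log n')$ rounds, whp in $n'$.
\end{theorem}

Neighborhood complexity enters through a result of Welzl \cite{Welzl}; see also \cite{BDSZ}. We include the standard proof to fix the constant.

\begin{lemma}\label{lem:welzl}
If $G$ has $n\ge2$ nodes and neighborhood complexity at most $\lambda$, then $V$ has a linear order in which every $N[w]$ is a union of at most $\sigma:=5\lambda\log^2n$ intervals.
\end{lemma}
\begin{proof}
Give every node weight 1 and let $X=V$. Suppose $|X|=k\ge2$, and put $\rho_k=4\lambda\ln n/k$. We claim that for some distinct $x,x'\in X$, the set $N[x]\triangle N[x']$ carries at most a $\rho_k$ fraction of the weight. If not, then $\rho_k<1$. Sample $\lceil k/\lambda\rceil-1\ge k/(2\lambda)$ nodes according to weight. The sample misses a given $N[x]\triangle N[x']$ with probability at most $n^{-2}$. So for some sample $A$, the $k>\lambda|A|$ sets $N[x]\cap A$ with $x\in X$ are distinct, a contradiction.

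Join such a pair $x,x'$ by an edge, double the weights in $N[x]\triangle N[x']$, delete $x$ from $X$, and repeat. This builds a tree on $V$. The final weight is at most $n\prod_{k\ge2}(1+\rho_k)\le ne^{4\lambda\ln^2n}$, so each $w$ is doubled at most $4\lambda\log^2n$ times. This bounds the number of tree edges leaving $N[w]$. In depth-first order, membership in $N[w]$ changes at most twice that often.
\end{proof}

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $G$ be an $n$-node graph with Littlestone dimension at most $d$ and neighborhood complexity at most $\lambda$, where $d\ge2$ and the nodes know $n$, $d$ and $\lambda$. An MIS of $G$ can be computed in the \LOCAL\ model in $d^{O(d)}(\sqrt{\log n}+\log\lambda)$ rounds, whp.
\end{theorem}

The algorithm is not given any order, decomposition or sparse representation of $G$. For a first-order formula $\varphi(x,y)$, let $\varphi(G)$ be the graph on $V(G)$ in which distinct $u,v$ are adjacent if $G\models\varphi(u,v)\vee\varphi(v,u)$. A \emph{distance-$k$ MIS} of a set $C\subseteq V(G)$ is an MIS of $G^k[C]$.

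\begin{corollary}\label{cor:apps}
Fix a class $\cC$ of bounded expansion, a first-order formula $\varphi$, and an integer $k\ge1$. Each of the following can be computed in $O(\sqrt{\log n})$ \LOCAL\ rounds on $n$-node networks, whp.
\begin{enumerate}
\item[(i)] An MIS, if the network is an induced subgraph of $\varphi(G)$ for some $G\in\cC$.
\item[(ii)] A distance-$k$ MIS of a given node set, and a maximal induced matching, if the network is in $\cC$.
\item[(iii)] An MIS, if the network belongs to a fixed hereditary class that has ladders of bounded length and at most $n!\,2^{O(n)}$ labeled $n$-node graphs.
\end{enumerate}
For $k\ge2$, computing a distance-$k$ MIS of a given node set requires $\Omega(\sqrt{\log n})$ rounds even on trees.
\end{corollary}

Part (i) covers, for example, all map graphs, which are induced subgraphs of squares of planar graphs \cite{CGP}. Bounded expansion cannot be relaxed to bounded arboricity in (i) or (ii). Every graph is an induced subgraph of the square of its 1-subdivision, which has arboricity at most 2, so the lower bound of \cite{KS26} applies.

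Our second theorem shows why Theorem \ref{thm:main} has two parameters.

\begin{theorem}\label{thm:lower}
A \LOCAL\ algorithm that computes an MIS with probability at least $2/3$ needs $\Omega(\log n/\log\log n)$ rounds on each of the following families of $n$-node graphs:
\begin{enumerate}
\item[(a)] chordal graphs;
\item[(b)] graphs of neighborhood complexity at most $\log^{11}n$;
\item[(c)] graphs of Littlestone dimension at most $9$.
\end{enumerate}
Moreover, for sufficiently large $\lambda\le n$, it needs $\Omega(\log\lambda/\log\log\lambda)$ rounds on the graphs in (c) that have neighborhood complexity at most $\lambda$.
\end{theorem}

Thus, for fixed large $d$ and large $\lambda\le n$, the term $\sqrt{\log n}$ in Theorem \ref{thm:main} is optimal, and the term $\log\lambda$ is optimal up to a factor $O(\log\log\lambda)$. The hard instances of \cite{KS26} contain large dense random bipartite graphs, so they lie in none of the three families.

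The algorithm uses large messages and unrestricted local computation, and we make no claim for the $\mathcal{CONGEST}$ model. Theorem \ref{thm:main} does not subsume the bound for bounded arboricity, since those graphs can have large neighborhood complexity. We leave open whether constant $\lambda$ alone gives $O(\sqrt{\log n})$ rounds.

Profiles are a finite analogue of the Cantor--Bendixson analysis of types in stability theory. The way we find them (Lemma \ref{lem:mult}) is the extraction of $\varepsilon$-good sets of Malliaris and Shelah \cite{MS}, and a related notion of irreducibility appears in private learning \cite{GGKM}. Our layering is modeled on the forest decomposition of Barenboim and Elkin \cite{BE}, and Lemma \ref{lem:late} counts trees as shattering arguments do \cite{BEPS}. The lower bound places cliques on a tree, as in \cite{KS26}. Its analysis is by indistinguishability, in the spirit of Kuhn, Moscibroda and Wattenhofer \cite{KMW}.

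\section{MIS Algorithm Based on Profiles}\label{sec:alg}

We may assume that $n$ is large and $d\le\log n$. With $\sigma$ as in Lemma \ref{lem:welzl}, set
\[
K=\big\lceil 256\,d\,\sigma\,2^{\sqrt{\log n}}\big\rceil,\qquad D_j=K^{(21d)^{d+1-j}},\qquad \varepsilon_j=D_j^{-20}\qquad(0\le j\le d+1).
\]
These satisfy $D_j\ge(2/\varepsilon_{j+1})^d$ for $j\le d$, and $\varepsilon_1+\dots+\varepsilon_j\le2\varepsilon_j$.

The algorithm maintains an independent set $I$ and the set $U=V\setminus N[I]$ of \emph{active} nodes. Neighborhoods always refer to the original graph $G$. The family $\cF_j(U)$ of \emph{level-$j$ profiles} is defined as follows.
\begin{itemize}
\item $\cF_0(U)=\{N[x]:x\in U\}$.
\item For $j\ge1$, a set $T\subseteq V$ is in $\cF_j(U)$ if it has a \emph{witness}. This is a nonempty family $\cA\subseteq\cF_{j-1}(U)\setminus\{T\}$ whose members have a common node, such that every $w\in V$ lies in $S\triangle T$ for at most $\varepsilon_j|\cA|$ members $S\in\cA$.
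\end{itemize}
In the language of \cite{GLSS,PR}, the deviations $S\triangle T$ are the index sets of a read-$k$ family with $k\le\varepsilon_j|\cA|$. The common node of a witness belongs to $T$. If $U'\subseteq U$, then $\cF_j(U')\subseteq\cF_j(U)$.

Each profile $T$ comes with a probability distribution $\mu_T$ on $U$. At level 0, it is concentrated on one node $x\in U$ with $N[x]=T$. At higher levels, we fix one witness $\cA$ and let $\mu_T$ be the average of $\mu_S$ over $S\in\cA$. We will see that for each $w$, the neighborhood of a node drawn from $\mu_T$ very likely agrees with $T$ on $w$.

The algorithm runs in \emph{scales} $j=d,d-1,\dots,0$. Within scale $j$ we write
\[
D=D_j,\qquad\delta=2D^{-20},\qquad\eta=D^{-16},
\]
and $\cT$ denotes the family of level-$j$ profiles that meet $U$ at the start of the scale. For $\cS\subseteq\cT$, $T\in\cS$ and $x\in U$, let
\[
\outw_\cS(T,x)=\sum_{S\in\cS}\mu_S(N[x]\setminus T),\qquad
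\inw_\cS(x)=\sum_{S\in\cS:\,x\notin S}\mu_S(N[x]).
\]
Imagine that $x$ represents $T$ and that each profile in $\cS$ draws one sample. The first quantity is the expected number of samples in $N[x]$ that $T$ fails to predict. The second is the expected number of samples in $N[x]$ whose own profile fails to predict $x$. We call $x$ \emph{safe for $T$ in $\cS$} if both are at most $\eta$. We call $T$ \emph{peelable in $\cS$} if its safe nodes have $\mu_T$-measure at least $3/4$.

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{ProfileMIS}$(G)$

\smallskip\noindent Set $I=\emptyset$ and $U=V$. For each scale $j=d,d-1,\dots,0$:
\begin{enumerate}
\item Compute $\cT$ and the distributions $\mu_T$.
\item Set $\cS=\cT$. While $\cS\ne\emptyset$, remove from $\cS$ all profiles that are peelable in $\cS$. Let $\cS(T)$ be the value of $\cS$ just before $T$ is removed. From now on, ``safe for $T$'' refers to $\cS(T)$.
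\item Give each profile $D$ \emph{slots}, and let $T_s$ be the profile of slot $s$. Order the slots so that profiles removed later come first, breaking ties by identifiers and slot numbers. Each slot $s$ independently draws a node $x_s$ from $\mu_{T_s}$.
\item \emph{Keep} slot $s$ if $x_s$ is safe for $T_s$ and no preceding slot $s'$ has $x_{s'}\in N[x_s]\setminus T_s$. Let $H$ be the graph on the kept slots in which distinct $s,s'$ are adjacent if $x_{s'}\in N[x_s]$.
\item Compute an MIS $J$ of $H$ as in Section \ref{sec:finish}. Add $\{x_s:s\in J\}$ to $I$ and update $U$.
\end{enumerate}
\end{framed}

\subsection{Finishing Up a Scale}\label{sec:finish}

Not every MIS of $H$ is useful. A slot $s$ outside $J$ must be dominated by a node that belongs to $T_s$, since only then can we draw a conclusion about the profile as a whole.

We say that a kept slot $s$ \emph{threatens} a neighbor $s'$ in $H$ if $x_s\notin T_{s'}$. By Step 4, a slot can only threaten slots that precede it. A kept slot is \emph{late} if it threatens some slot, and \emph{early} otherwise. Step 5 has two parts.
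\begin{enumerate}
\item[5(a)] Use Theorem \ref{thm:lowdeg} to compute an MIS $J$ of the subgraph of $H$ induced by the early slots.
\item[5(b)] Go through the late slots in order, and add each one to $J$ if it has no neighbor in $J$.
\end{enumerate}
Step 5(b) is carried out by gathering each connected component of late slots and solving it locally.

\section{Analysis of \textsc{ProfileMIS}}

The analysis is organized around the following statement.
\begin{framed}
\noindent\textsc{Invariant}: At the end of scale $j$, no profile in $\cF_j(U)$ meets $U$.
\end{framed}
\noindent We regard the start of the algorithm as the end of scale $d+1$. Since $x\in N[x]$, the \textsc{Invariant} for $j=0$ says that $U$ is empty. Section \ref{sec:action} establishes the \textsc{Invariant} at the start and shows that Step 2 is fast. Section \ref{sec:inv} carries the \textsc{Invariant} from one scale to the next. Section \ref{sec:time} bounds the time for Step 5.

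\subsection{The Two Parameters in Action}\label{sec:action}

\begin{lemma}\label{lem:basic}
For every $T\in\cF_j(U)$ and $w\in V$,
\begin{equation}\label{eq:predict}
\mu_T(N[w])\ge1-2\varepsilon_j\ \text{ if }w\in T,\qquad \mu_T(N[w])\le2\varepsilon_j\ \text{ if }w\notin T.
\end{equation}
Any two nodes of $T$ are within distance 2, and the support of $\mu_T$ is within distance $2j+1$ of every node of $T$. In $O(j+1)$ rounds, each node can learn all level-$j$ profiles that contain it, with their distributions.
\end{lemma}
\begin{proof}
At level 0 the error in \eqref{eq:predict} is zero, because $x\in N[w]$ if and only if $w\in N[x]$. Averaging over a witness at level $i$ adds at most $\varepsilon_i$ to the error. This proves \eqref{eq:predict}. It follows that $N[w]$ and $N[w']$ intersect whenever $w,w'\in T$.

For $w\in T$, all members of a witness for $T$ contain a common node of $T$, which is within distance 2 of $w$. Also, a witness determines $T$ by majority. The remaining claims follow by induction on $j$. The node of $T$ with the smallest identifier chooses the witness.
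\end{proof}

That node also acts for $T$ during the scale. By Lemma \ref{lem:basic}, Steps 1, 3 and 4, and each iteration of Step 2, take $O(d)$ rounds. The next two lemmas use the Littlestone dimension.

\begin{lemma}\label{lem:rank}
For $0\le j\le d+1$ we have $\Ldim(\cF_j(U))\le d-j$. In particular, $\cF_{d+1}(U)=\emptyset$.
\end{lemma}
\begin{proof}
The case $j=0$ is the hypothesis. Let $j\ge1$, and suppose that $\cF_j(U)$ has a decision tree of depth $k=d-j+1$. Consider a leaf with set $T$ and witness $\cA$. Some node lies in $S\triangle T$ for some $S\in\cA$, so $|\cA|\ge1/\varepsilon_j$. Hence at least $(1-k\varepsilon_j)|\cA|\ge2$ members of $\cA$ agree with $T$ on the $k$ nodes along the path to the leaf. Replace the leaf by two such members and a node on which they differ. Doing this at every leaf gives a decision tree of depth $d-j+2$ for $\cF_{j-1}(U)$, contrary to the induction hypothesis.
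\end{proof}

\begin{lemma}\label{lem:mult}
Let $0\le j\le d$. If a node $u$ lies in more than $D_j$ members of $\cF_j(U)$, then it lies in a member of $\cF_{j+1}(U)$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\varepsilon_{j+1}$, and let $\cA$ consist of the members containing $u$. While some node splits $\cA$ into two parts that are both larger than $\varepsilon|\cA|/2$, replace $\cA$ by a part of smaller Littlestone dimension. This happens at most $d$ times, so at the end $|\cA|>D_j(\varepsilon/2)^d\ge1$.

Let $T$ be the set of nodes that lie in more than half of the members of $\cA$. Then $u\in T$, and each node lies in $S\triangle T$ for at most $\varepsilon|\cA|/2$ members $S$. The family $\cA\setminus\{T\}$ has at least $|\cA|/2$ members, so it is a witness for $T$.
\end{proof}

Now fix a scale $j$, and assume that the \textsc{Invariant} held at the end of scale $j+1$. Lemma \ref{lem:mult} gives
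\begin{equation}\label{eq:mult}
\text{every node of $U$ lies in at most $D$ members of $\cT$.}
\end{equation}
In particular, $|\cT|\le nD$, and there are at most $nD^2$ slots. The next lemma is our only use of neighborhood complexity.

\begin{lemma}\label{lem:peel}
For every $\cS\subseteq\cT$, at most $|\cS|/D$ members of $\cS$ are not peelable in $\cS$.
\end{lemma}
\begin{proof}
Fix the order of Lemma \ref{lem:welzl}. All sums over profiles in this proof range over $\cS$. For each $T\in\cS$, choose $w_T\in T\cap U$. Call a maximal interval of $N[w_T]$ \emph{heavy for $T$} if its $\mu_T$-measure exceeds $2\delta$, and let $Z_T$ be the union of these heavy intervals. By \eqref{eq:predict},
\begin{equation}\label{eq:light}
\mu_T(V\setminus Z_T)\le\delta+2\sigma\delta\le3\sigma\delta.
\end{equation}

\noindent\textbf{Claim 1.} \emph{Every node $v$ lies in $Z_T$ for at most $2D$ profiles $T$.}

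For each such $T$, take its heavy interval containing $v$. Let $T_1$ and $T_2$ be the profiles whose intervals reach furthest left and furthest right. Every one of these intervals is contained in $N[w_{T_1}]\cup N[w_{T_2}]$. So for each such $T$, one of these two neighborhoods has $\mu_T$-measure greater than $\delta$. By \eqref{eq:predict}, $T$ contains $w_{T_1}$ or $w_{T_2}$. The claim follows from \eqref{eq:mult}.

\medskip
\noindent\textbf{Claim 2.} \emph{For every $y\in U$,}
\[
\sum_{T:\,y\notin T}\mu_T(N[y]\cap Z_T)\le4\sigma D\delta
\qquad\text{\emph{and}}\qquad
\sum_{T}\mu_T(N[y]\cap Z_T)\le2D.
\]

If $y\notin T$, then $\mu_T(N[y])\le\delta$, so no interval of $N[y]$ contains an interval that is heavy for $T$. Hence, if $N[y]$ meets $Z_T$, then $Z_T$ contains one of the at most $2\sigma$ end nodes of the intervals of $N[y]$. By Claim 1, the first sum has at most $4\sigma D$ nonzero terms, and each is at most $\delta$. By \eqref{eq:mult}, the second sum has at most $D$ further terms. This proves the claim.

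\medskip
Exchanging the order of summation and applying Claim 2 gives
\[
\sum_T\sum_{x\in Z_T\cap U}\mu_T(x)\outw_\cS(T,x)
=\sum_S\sum_{y\in U}\mu_S(y)\sum_{T:\,y\notin T}\mu_T(N[y]\cap Z_T)\le4\sigma D\delta\,|\cS|.
\]
Claim 2 also gives $\inw_\cS(x)\le4\sigma D\delta+\sum_S\mu_S(N[x]\setminus Z_S)$. Therefore, using \eqref{eq:light},
\[
\sum_T\sum_{x\in Z_T\cap U}\mu_T(x)\inw_\cS(x)
\le4\sigma D\delta\,|\cS|+\sum_S\sum_{y\in U\setminus Z_S}\mu_S(y)\sum_T\mu_T(N[y]\cap Z_T)\le10\sigma D\delta\,|\cS|.
\]
By Markov's inequality and \eqref{eq:light},
\[
\sum_T\mu_T(\{x:x\text{ is not safe for }T\text{ in }\cS\})\le\Big(3\sigma\delta+\frac{14\sigma D\delta}{\eta}\Big)|\cS|\le\frac{34\sigma}{D^3}\,|\cS|.
\]
Each profile that is not peelable contributes more than $1/4$ to the left side. Since $136\sigma\le D$, the lemma follows.
\end{proof}

As $|\cT|\le nD$ and $D\ge2^{\sqrt{\log n}}$, Step 2 ends after $O(\sqrt{\log n})$ iterations.

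\subsection{Proving the Invariant}\label{sec:inv}

We show that the kept slots of a profile dominate all of its active nodes, and that a kept slot can only be defeated by a node of its own profile.

\begin{lemma}\label{lem:cover}
Whp, for every $T\in\cT$ and $w\in T\cap U$, some kept slot $s$ of $T$ has $x_s\in N[w]$.
\end{lemma}
\begin{proof}
Fix $T$ and $w$, and let $B$ be the set of nodes that are safe for $T$. Define
\[
X=\sum_{s:\,T_s\in\cS(T)}\mathbf 1[x_s\notin T]\;\mu_T(N[x_s]\cap B).
\]
The terms are independent and lie in $[0,\delta]$, and
\[
E[X]=D\sum_{x\in B}\mu_T(x)\outw_{\cS(T)}(T,x)\le D\eta\le1/48.
\]
The Chernoff bound gives $\Pr[X\ge1/8]\le2^{-1/(8\delta)}\le2^{-D}$.

Reveal the samples in slot order. Every slot that precedes a slot $s$ of $T$ belongs to a profile in $\cS(T)$. So the $\mu_T$-measure of the safe nodes that Step 4 forbids for $s$ is at most the part of $X$ revealed so far. If this part is below $1/8$, then $s$ is kept and has $x_s\in N[w]$ with conditional probability at least $3/4-1/8-\delta\ge1/2$. Hence the probability that $X<1/8$ and all $D$ slots of $T$ fail is at most $2^{-D}$.

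There are at most $nD$ pairs $(T,w)$, so the total failure probability is at most $2nD\,2^{-D}=n^{-\omega(1)}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For every kept slot $s\notin J$, there is a slot $s'\in J$ with $x_{s'}\in T_s$.
\end{lemma}
\begin{proof}
By Steps 5(a) and 5(b), $s$ has a neighbor $s'\in J$ that is early or precedes $s$. In both cases $s'$ does not threaten $s$.
\end{proof}

\begin{theorem}\label{thm:inv}
If the \textsc{Invariant} holds at the end of scale $j+1$, then whp it holds at the end of scale $j$.
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma \ref{lem:cover}, and let $U'$ be the active set after the scale. Suppose that some $T\in\cF_j(U')$ contains a node $w\in U'$. Since $U'\subseteq U$, we have $T\in\cT$. So some kept slot $s$ of $T$ has $x_s\in N[w]$. As $w$ is still active, $s\notin J$. By Lemma \ref{lem:kernel}, $T$ contains a node $y\in I$.

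Now apply \eqref{eq:predict} to $T$ as a member of $\cF_j(U')$. It gives a distribution on $U'$ under which $N[y]$ has positive measure. This is impossible, because $N[y]\cap U'=\emptyset$.
\end{proof}

\subsection{Finishing Up the MIS Computation}\label{sec:time}

Each kept slot $s$ is simulated by the node $x_s$, so a round in $H$ costs one round in $G$. If $s$ is early, then $x_s\in T_{s'}$ for every neighbor $s'$. By \eqref{eq:mult}, $s$ has at most $D^2$ neighbors. Thus Step 5(a) takes $O(\log D)+\mathrm{poly}(\log\log(nD^2))=O(\log D)$ rounds. It remains to bound the time for Step 5(b).

\begin{lemma}\label{lem:late}
Whp, any two slots in the same connected component of late slots are within distance $O(\sqrt{\log n})$ in $H$.
\end{lemma}
\begin{proof}
For distinct slots $s,s'$, call the ordered pair $(s,s')$
\begin{itemize}
\item \emph{plain} if $x_s\in T_{s'}$;
\item \emph{rare} if $x_s$ is safe for $T_s$, $T_{s'}\in\cS(T_s)$, $x_s\notin T_{s'}$, and $x_{s'}\in N[x_s]$.
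\end{itemize}
If $s$ threatens $s'$, then $(s,s')$ is rare. Every other ordered pair of neighbors in $H$ is plain. Given $x_s$, at most $D^2$ slots $s'$ make $(s,s')$ plain. By the bound on $\inw_{\cS(T_s)}(x_s)$ for safe nodes, the expected number that make it rare is at most $D\eta=D^{-15}$.

Consider a rooted tree with $p$ edges labeled plain and $r$ edges labeled rare. An \emph{embedding} assigns distinct slots to its vertices so that each (parent, child) pair has the type on its label. Distinct slots sample independently. Removing leaves one at a time therefore shows that the expected number of embeddings is at most
\begin{equation}\label{eq:embed}
nD^2\cdot D^{2p}\cdot D^{-15r}.
\end{equation}

Call an edge of $H$ a \emph{threat edge} if one end threatens the other. Let $\Gamma$ consist of the threat edges and the edges between late slots. Suppose that $\Gamma$ has a shortest path $s_0,\dots,s_{6h}$. At each of $s_0,s_3,\dots,s_{6h}$ we select a threat edge. At an early slot, we select an incident path edge. At a late slot, we select an edge to a slot that it threatens. Since the path is shortest, each selected edge is a path edge or leads off the path. For the same reason, the $2h+1$ selected edges are distinct, and so are their ends off the path.

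The path and the selected edges thus form a tree. Root it at $s_0$ or $s_{6h}$, so that on at least half of the selected path edges the parent threatens the child. This also holds on all selected edges off the path. We obtain an embedding of a labeled tree with $p\le6h$ and $r\ge h$. At most $2^{6h}\cdot2^{2h+1}$ labeled trees can arise in this way. By \eqref{eq:embed} and $D\ge256$, such a path exists with probability at most
\[
2nD^2\big(2^8D^{12}D^{-15}\big)^h\le2nD^{2-2h}.
\]
For $h=\lceil c\sqrt{\log n}\rceil+1$, this is at most $2n^{1-2c}$. Every component of late slots lies within a component of $\Gamma$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each scale, the nodes added to $I$ are active and pairwise non-adjacent, so $I$ stays independent. The \textsc{Invariant} holds at the start by Lemma \ref{lem:rank}. By Theorem \ref{thm:inv}, whp it holds after scale 0, and then $I$ is maximal. Scale $j$ takes $O(d\sqrt{\log n}+\log D_j)$ rounds. Finally, $\log D_j\le(21d)^{d+1}\log K$ and $\log K=O(\sqrt{\log n}+\log\lambda)$.
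\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:apps}]
For (i), apply Theorem \ref{thm:pst} to the formula $x=y\vee\varphi(x,y)\vee\varphi(y,x)$. It bounds both $d$ and $\lambda$ by constants.

For (ii), distance at most $k$ is first-order expressible, and $G$ simulates a round of $G^k$ in $k$ rounds. A maximal induced matching of $G$ is a distance-4 MIS of the subdivision nodes in the 1-subdivision of $G$, and subdividing preserves bounded expansion.

For (iii), the counting hypothesis gives $\lambda=O(\log n)$ by \cite[Theorem 1.4]{BDSZ}.

For the lower bound, subdivide every edge of a tree once, and attach to each new node a path with $\lfloor k/2\rfloor-1$ edges. Let $C$ consist of the far ends of these paths. Two nodes of $C$ are within distance $k$ exactly when the corresponding tree edges share an end. So a distance-$k$ MIS of $C$ gives a maximal matching of the tree, which needs $\Omega(\sqrt{\log n})$ rounds \cite{KS25b}.
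\end{proof}

\section{Lower Bounds}

We build a random graph with a planted node that is hard to dominate and that no fast algorithm can recognize. Let $L$ be a large integer, $\beta=L^5$, and $M=\beta^2-\beta+1$.

\subsection{A Tree with Hidden Words}

A \emph{word} is a sequence $u\in[\beta]^L$ with $u_1=1$. An \emph{agent} has a secret word $z$, and a \emph{port} $(i,a,b)$ for each \emph{level} $2\le i\le L$ and all $a,b\in[\beta]$. A word $u$ \emph{uses} the ports $(i,u_{i-1},u_i)$. The \emph{status} of port $(i,a,b)$ is
\[
\text{\emph{true} if }(a,b)=(z_{i-1},z_i),\qquad
\text{\emph{near} if }a=z_{i-1},\ b\ne z_i,\qquad
\text{\emph{far} if }a\ne z_{i-1}.
\]
Each level has one true port, $\beta-1$ near ports and $M-1$ far ports.

Start with a root agent whose secret is uniformly random. Whenever an agent has an unattached port, say of level $i$, attach it to a new \emph{link} together with $M-1$ new agents, as follows.
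\begin{enumerate}
\item If the port is near, assign the status near to all new agents. Otherwise assign statuses uniformly at random so that, counting the old port, the link has one true member and $M-1$ far members.
\item Each new agent draws a uniformly random secret that agrees with the old agent's secret on the first $i-2$ letters.
\item Each new agent joins the link through a uniformly random level-$i$ port of its assigned status. This is its \emph{entry port}.
\end{enumerate}
All these choices are independent. The \emph{skeleton} is the resulting infinite tree of agents and links, with its port names but without secrets or statuses. Agents on a common link are at distance 1.

We define three graphs. The nodes of the first two are the pairs $(c,u)$ of an agent and a word. A \emph{basic clique} consists either of all nodes of one agent, or of all nodes that use a given level-$i$ link and have given first $i-2$ letters.
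\begin{itemize}
\item In $G_a$, two nodes are adjacent if they have the same agent or use a common link.
\item In $G_b$, two nodes are adjacent if they lie in a common basic clique. Thus $G_b\subseteq G_a$.
\item In $G_c$, every node of $G_b$ has $m$ copies. Each pair of copies of adjacent nodes is joined independently with probability $1/m$. We fix $m$ below.
\end{itemize}
The planted node is $v^*=(\text{root},z)$, where $z$ is the secret of the root.

\begin{lemma}\label{lem:hide}
Let $0\le r\le L-2$. Given an agent's secret $z$ and its entry port (if any), the distribution of the next $r$ generations of the skeleton below it depends only on the entry port and on $z_1,\dots,z_{r+1}$.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is trivial. For $r\ge1$, the branches through different links are independent, so consider one link, of level $i$.

If $i\le r+1$, the rule that generates the branch only reads $z_1,\dots,z_i$. If $i\ge r+2$, the new secrets begin with $z_1,\dots,z_r$, and their letters $i-1$ and $i$ are fresh and uniform. So the new entry ports are independent and uniform among the level-$i$ ports, whatever the statuses are. By induction, the remaining $r-1$ generations depend only on these ports and on $z_1,\dots,z_r$.
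\end{proof}

A \emph{local weighting} assigns a weight $f(c,u)\in[0,1]$ to each node by a rule that is the same at all agents and does not know which agent is the root. The rule reads the skeleton within distance $L-2$ of $c$, and independent random labels on the copies and pairs of copies there. The weight of a set is the sum of the weights of its nodes.

\begin{lemma}\label{lem:weight}
Suppose that a local weighting always gives every basic clique weight at most $t$. Then $E[f(N[v^*])]\le t(L^2+1)/\beta$, where the neighborhood is taken in $G_a$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:hide}, given $z_1,\dots,z_{L-1}$, the weights at the root are independent of the uniform letter $z_L$. They sum to at most $t$, so $E[f(v^*)]\le t/\beta$.

Fix a level $i$. Choose a uniformly random level-$i$ port of the root, and let $e$ be its link. The status of this port is independent of $z$. Given that it is not near, it is true with probability $1/M$, as for each other member of $e$. Given the statuses and the common first $i-2$ letters, all $M$ members have their secrets, ports and branches away from $e$ generated independently by the same rule. Consequently, conditioned on the unrooted structure around $e$, the root is a uniformly random member of $e$.

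For a member $c$ of $e$, let $g(c)$ be the weight of its words that use $e$ and agree with its secret on the first $i-2$ letters. These nodes, over all $c$, form one basic clique. A word of the root first differs from $z$ at letter $i$ exactly when it agrees with $z$ on the first $i-2$ letters and uses a near port of level $i$. The expected weight of these words is therefore
\[
\beta^2\,E\big[g(\text{root})\,\mathbf 1[\text{root is near}]\big]\le\beta^2\cdot\frac{\beta-1}{\beta^2}\cdot\frac tM\le\frac t\beta.
\]
Summing over $i$, the expected weight $W$ of the root's words other than $z$ is at most $Lt/\beta$.

Next let $g'(c)$ be the weight of all words of $c$ that use $e$. The expected weight of the words of other agents that use the root's true level-$i$ link is
\[
\beta^2\,E\Big[\mathbf 1[\text{root is true}]\sum_{c\text{ far}}g'(c)\Big]
=\frac{\beta^2}{M}\,E\Big[\sum_{c\text{ far}}g'(c)\Big]
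=\beta^2\,E\big[\mathbf 1[\text{root is far}]\,g'(\text{root})\big]\le W.
\]
The last step holds because $z$ uses no far port. Altogether, $E[f(N[v^*])]\le t/\beta+W+(L-1)W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $n_0=2^{\Theta(L\log L)}$ be the number of nodes $(c,u)$ with $c$ within distance $L$ of the root. For $G_a$ and $G_b$, put $m=t=1$ and regard each node as its own copy. For $G_c$, put $m=n_0^2$ and $t=\lceil10\ln n_0\rceil=O(L\log L)$. In each case, let $G^*$ be the subgraph induced by these agents, padded with isolated nodes to size $n\ge n_0^3$. Below, $o(1)$ refers to $L\to\infty$.

\medskip\noindent\textbf{The three families.}
The graph $G_a$ is an intersection graph of stars in the tree of agents and links, so $G^*$ is chordal in case (a) \cite{Gavril}.

In case (b), order the nodes by agent and then lexicographically by word. The neighbors of a node in another agent are the words with a given prefix, so each closed neighborhood is a union of at most $LM$ intervals. The end points of the intervals of the nodes in $A$ cut the order into at most $2LM|A|+1$ pieces, and $N[v]\cap A$ is constant on each piece. So the neighborhood complexity is at most $3L^{11}$.

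In case (c), two given nodes have seven common neighbors with probability at most $(n_0m)^7m^{-14}=n_0^{-7}$. There are at most $n_0^6$ pairs outside the padding. So with probability $1-o(1)$, any two distinct closed neighborhoods share at most eight nodes. The Littlestone dimension is then at most 9, since the two leftmost leaves of a decision tree of depth 10 would be distinct sets that share nine nodes.

\medskip\noindent\textbf{Two properties of $G^*$.}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(P1)] No independent set contains more than $tm$ copies of nodes of one basic clique.
\item[(P2)] No node has more than $t$ neighbors among the copies of $v^*$.
\end{enumerate}
Both are immediate in cases (a) and (b). In case (c), a basic clique has at most $\binom{n_0m}{tm}\le n_0^{tm}$ sets of $tm$ copies in $G^*$. Each contains at least $t(t-1)m^2/2$ pairs of copies of different nodes, so it is independent with probability at most $e^{-t(t-1)m/2}$. The product of these bounds is at most $e^{-tm}$, and at most $Ln_0$ basic cliques meet $G^*$. This proves (P1). Property (P2) fails with probability at most $n_0^3/t!=o(1)$.

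\medskip\noindent\textbf{The contradiction.}
Suppose that an algorithm with at most $L-4$ rounds succeeds with probability at least $2/3$ on the relevant family. Run it, with parameter $n$, on the infinite graph with independent random identifiers from $\{1,\dots,n^3\}$. A node whose view cannot occur in a legal input does not join. Let $f_0(v)$ be the fraction of the copies of $v$ that join. Put $f(v)=0$ if $v$ lies in a basic clique of $f_0$-weight greater than $t$, and $f(v)=f_0(v)$ otherwise. Then $f$ is a local weighting to which Lemma \ref{lem:weight} applies.

With probability at least $2/3-o(1)$, the graph $G^*$ belongs to the family, satisfies (P1) and (P2), has distinct identifiers, and the algorithm succeeds on it. Assume that this happens. Agents within distance 2 of the root produce the same outputs in $G^*$ as in the infinite graph, so (P1) gives $f=f_0$ on $N[v^*]$. Each of the $m$ copies of $v^*$ joins or has a neighbor that joins. By (P2), $m\le tm\,f(N[v^*])$. Taking expectations,
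\[
\frac{2/3-o(1)}{t}\le E[f(N[v^*])]\le\frac{t(L^2+1)}{L^5}.
\]
This is false for large $L$, because $t=O(L\log L)$.

Choosing the largest $L$ with $n_0^3\le n$ gives $L=\Theta(\log n/\log\log n)$, and $3L^{11}\le\log^{11}n$ for large $n$. This proves (a), (b) and (c). For the last assertion, note that $G^*$ has neighborhood complexity at most $n_0^3+2$, however many isolated nodes are added. Choosing the largest $L$ with $n_0^3+2\le\lambda$ gives $L=\Theta(\log\lambda/\log\log\lambda)$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABI} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7(4), 1986.
\bibitem{BE} L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. PODC 2008.
\bibitem{BEPS} L. Barenboim, M. Elkin, S. Pettie, J. Schneider. The locality of distributed symmetry breaking. \emph{J. ACM} 63(3), 2016.
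\bibitem{BDSZ} \'E. Bonnet, J. Duron, J. Sylvester, V. Zamaraev. Adjacency labeling schemes for small classes. arXiv:2409.04821.
\bibitem{CGP} Z.-Z. Chen, M. Grigni, C. H. Papadimitriou. Map graphs. \emph{J. ACM} 49(2), 2002.
\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Struct. Algorithms} 47(1), 2015.
\bibitem{Gavril} F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J. Combin. Theory B} 16(1), 1974.
\bibitem{Gha} M. Ghaffari. An improved distributed algorithm for maximal independent set. SODA 2016.
\bibitem{GHMN} M. Ghaffari, M. M. Halld\'orsson, Y. Maus, A. Nolin. Robust shattering arguments. arXiv:2606.27847.
\bibitem{GGKM} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
\bibitem{Hodges} W. Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
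\bibitem{KS25a} S. Khoury, A. Schild. Breaking barriers for distributed MIS by faster degree reduction. arXiv:2505.15652.
\bibitem{KS25b} S. Khoury, A. Schild. Round elimination via self-reduction: closing gaps for distributed maximal matching. arXiv:2505.15654.
\bibitem{KS26} S. Khoury, A. Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215.
\bibitem{KMW} F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM} 63(2), 2016.
\bibitem{LW} C. Lenzen, R. Wattenhofer. MIS on trees. PODC 2011.
\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.} 15(4), 1986.
\bibitem{MS} M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.} 366(3), 2014.
\bibitem{MPU} Y. Maus, S. Peltonen, J. Uitto. Distributed symmetry breaking on power graphs via sparsification. arXiv:2302.06878.
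\bibitem{PR} S. V. Pemmaraju, T. Riaz. Using read-$k$ inequalities to analyze a distributed MIS algorithm. arXiv:1605.06486.
\bibitem{PST} M. Pilipczuk, S. Siebertz, S. Toru\'nczyk. On the number of types in sparse graphs. arXiv:1705.09336.
\bibitem{RG} V. Rozho\v{n}, M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.
\bibitem{SW} J. Schneider, R. Wattenhofer. A log-star distributed maximal independent set algorithm for growth-bounded graphs. PODC 2008.
\bibitem{Welzl} E. Welzl. Partition trees for triangle counting and other range searching problems. SoCG 1988.
\end{thebibliography}
\end{document}
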